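# Truthful Unit-Demand Auctions with Online Supply: One Coin Toss Suffices

Claude

*Autonomous unpublished manuscript*

**Abstract.** An auctioneer faces $n$ unit-demand bidders and $m$ distinct items, which arrive one by one until the supply stops at an unknown time. Devanur, Sivan and Syrgkanis showed that no deterministic truthful and individually rational mechanism gets a finite approximation to social welfare, while a lottery over $\nu=\min\{n,m\}$ such mechanisms gets the factor $\nu$. We ask how much randomness is really needed, when the supply does not depend on the coins. For all $n,m\ge2$ the answer is one fair coin toss: a mixture of two deterministic mechanisms gets the factor $O(nm\nu)$. Five tosses give $O(\nu\log n)$. Within the class of price mechanisms that we use, and for $n\ge5$, one toss forces a factor $\Omega(m^{1/11})$.

## 1 Introduction

We study the following auction problem, introduced by Devanur, Sivan and Syrgkanis [7].

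> There are $n$ unit-demand bidders, who submit bids for $m$ items. The items arrive in order, and the supply may stop after any of them. Each item must be allocated or discarded when it arrives. A bidder may receive several items, and enjoys the best one. The goal is to maximize social welfare, and truthful bidding must be a dominant strategy wherever the supply stops.

Already for $n=m=2$, no deterministic truthful and individually rational (IR) mechanism has a finite approximation factor [7]. So the auctioneer has to randomize. We determine how much.

**Relevance of the question.** The model comes from online advertising, where randomized mechanisms are considered unattractive [7]. A random choice between two published deterministic auctions is the smallest possible departure from determinism. The question also measures the reach of the impossibility. If the obstruction for two bidders and two items compounded in larger markets, the number of random outcomes would have to grow with the market.

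### 1.1 Our Contribution

**Some examples.** The natural attempts suggest that it does have to grow. Throughout, $\nu=\min\{n,m\}$.

**Example 1: Lotteries [7].** Give everything to a random bidder, or sell one random item by a second price auction. The better rule has factor $\nu$ and uses $\nu$ outcomes. Omitting any outcome makes its factor infinite.

**Example 2: The discount mechanism [7].** Quote each bidder the highest rival bid on the items so far, and charge her only for the last item she takes. This fails at near ties. With bids $(2,M+1)$ and $(0,M)$, the first bidder keeps her free first item, the second cannot afford the second item, and the welfare is $2$.

**Example 3: Sampling.** Split the bidders in two, and let one side set prices for the other. A split is useless if the only two nonzero bidders are on the same side. Separating all pairs takes at least $\log_2 n$ splits.

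> **Main Question.** How many deterministic truthful and IR mechanisms must be mixed to get a finite approximation factor for $n$ bidders and $m$ items?

Our main result is that the answer is *two*, for all $n,m\ge 2$. The factor is $O(nm\nu)$. With five coin tosses we get $O(\nu\log n)$, within a logarithm of the lotteries, which need about $\log_2\nu$ tosses.

Both results use *price mechanisms*. In these, each bidder faces rising prices that ignore bids on future items, and at most one bidder bids above her price on each item. For this class we show that the extra coins matter. For any fixed $n\ge5$, the best factor of a mixture of price mechanisms depends on $m$ as follows.

| Coin tosses | 0 | 1 | 5 |
|---|---|---|---|
| Best factor | $\infty$ [7] | $m^{\Theta(1)}$ | $O(1)$ |

**Technical takeaways.** We reduce the problem to selling a single item so that the buyer keeps a noticeable margin. The main tool is an ascending auction in which each acceptance slightly *lowers* the next asking prices. At most one of its losers can have missed winning by a single tick, and a parity bit separates her from the winner.

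### 1.2 Related Work

**Closely related work.**

1. Devanur, Sivan and Syrgkanis [7] prove the impossibility and give Examples 1 and 2. Our price mechanisms extend the form in their two-item characterization to $m$ items. They ask for the best factor with unrestricted randomness, which we do not address. We know of no earlier mechanism for their model that has a finite factor and a bounded number of outcomes.
2. Babaioff, Blumrosen and Roth [2] study online supply of identical items with immediate payments. Feldman, Fusco, Leonardi, Mauras and Reiffenhäuser [9] allow distinct items, where each bidder has one value for all items in a desired set. Deterministic mechanisms have finite factors in both models, so our question does not arise there.
3. Deng, Panigrahi and Zhang [6] treat richer valuations with online items, for myopic bidders.

**Other related work.** Online algorithms that use a bounded number of random bits were studied by Reingold, Westbrook and Sleator [12]. Aggarwal et al. [1] and Ben-Zwi, Newman and Wolfovitz [3] derandomize revenue-maximizing auctions completely, which is impossible here. Hartline and Roughgarden [11] show that a truthful single-item auction can leave the bidders a $\Theta(1/\log n)$ fraction of the highest value as utility, and no more in general. Our proof of Theorem 2 attains this order with five coins.

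Three ideas that we use have precedents. Bidders who each ignore their own bid are made to agree on a price in the consensus estimates of Goldberg and Hartline [10]. Eden et al. [8] bound the number of bidders who could each appear to be the winner. Both use random rounding, whereas we need deterministic rules. Scanning the bidders in an order and in its reverse appears in impartial selection [4].

## 2 Model and Main Result

Bidder $i$ has value $v_{it}\ge0$ for item $t$, value $\max_{t\in S}v_{it}$ for a set $S$, and quasilinear utility. Items $1,\dots,T$ arrive, where $T\le m$ is unknown to the mechanism. A deterministic mechanism is DSIC+IR if, for every $T$ and all bids of the others, truthful bidding maximizes a bidder's utility and makes it nonnegative.

Let $\mathrm{OPT}_T$ be the maximum weight of a matching between the bidders and the first $T$ items. Let $V_T=\max_{i,\,t\le T}v_{it}$, so that
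$$V_T\le \mathrm{OPT}_T\le \nu V_T. \tag{1}$$

A *$b$-coin mechanism* runs one of $2^b$ deterministic DSIC+IR mechanisms, chosen uniformly. It stays truthful if the coins are announced before bidding. It has *approximation factor* $H$ if its expected welfare is at least $\mathrm{OPT}_T/H$ for every fixed $v$ and $T$.

**Theorem 1 (Main Theorem).** *For all $n,m\ge2$ there is a one-coin mechanism with approximation factor $50\,nm\nu$. Hence the least number of deterministic DSIC+IR mechanisms that can be mixed to get a finite factor is exactly two.*

**Theorem 2.** *For all $n,m\ge2$ there is a five-coin mechanism with approximation factor $O(\nu\log n)$. It does not need to know $m$.*

A *price system* gives each bidder $i$ a price $p_{it}\in[0,\infty]$ for each item $t$. This price depends only on the *other* bidders' bids on items $1,\dots,t$. On every bid profile, the prices must be:

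- *rising:* for each $i$, the finite terms of $p_{i1},\dots,p_{im}$ are nondecreasing;
- *exclusive:* for each $t$, at most one bidder has $v_{it}>p_{it}$.

Call $v_{it}-p_{it}$ the *margin* of $i$ on item $t$. Let $u_{it}$ be the maximum of $0$ and her margins on items $1,\dots,t$, with $u_{i0}=0$. The associated *price mechanism* gives item $t$ to $i$ if $v_{it}-p_{it}>u_{i,t-1}$. Each bidder pays the price of the last item she received, if any. Since prices rise, this can be collected in increments as the items are delivered.

**Theorem 3.** *Let $n\ge5$. If a mixture of two price mechanisms has approximation factor $H$, then $m\le5(7H)^{11}+10$.*

Theorem 3 does not cover all truthful mechanisms. A general mechanism may use bids on future items, and its prices need not be exclusive.

### 2.1 Intuition and Proof Map

Suppose a bidder has a large margin on an item. She either takes it or already holds something that gives her at least as much utility. In both cases the welfare is large. By (1), it is therefore enough that one of our price systems gives one bidder a margin comparable to $V_T$.

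An ordinary auction leaves no margin at a tie. We could create one by offering every bidder the item one tick below her winning threshold. But when all bids are nearly equal, all $n$ bidders accept, and it takes $n$ price systems to keep them apart.

Section 3.2 builds an auction in which at most two bidders accept the discount, and assigns them different *colors*. Each color becomes a price system. Making the prices rise over time costs a further factor $m$.

Section 3.3 avoids this cost by making discounted offers only when the highest bid reaches a new scale. It also replaces the $O(n)$ ticks of the first auction by $O(\log n)$ ticks. Section 3.4 proves Theorem 3 by making prices creep upward while nothing is sold.

## 3 Proof of Main Results

### 3.1 Price Mechanisms

**Lemma 4.** *Every price mechanism is feasible and DSIC+IR. If $T$ items arrive, a truthful bidder $i$ has utility $u_{iT}$. In particular, the welfare is at least every margin on items $1,\dots,T$.*

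The proof is in Appendix A.

### 3.2 One Coin

We first consider one item. Each bidder has a *level* $x_i\in\mathbb Z\cup\{-\infty\}$. Let $S$ be the set of bidders with finite levels, and assume $|S|\ge2$.

**The auction.** Choose an even integer $c_0$ with $2nc_0\le\min_{i\in S}x_i$. The initial *leader* is the bidder of largest index in $S$. Put $d_{c_0-1}=|S|-1$. Round $c=c_0,c_0+1,\dots$ runs as follows.

1. Poll the members of $S$ in increasing order of index, skipping the bidder who led at the start of the round.
2. At each poll, the *ask* is
$$2nc-d_{c-1}-(\text{number of acceptances so far in round }c).$$
The polled bidder accepts if her level is at least the ask, and then becomes the leader.
3. Let $d_c$ be the number of acceptances in the round. If $d_c=0$, stop.

Let $w(x)$ be the final leader, called the winner. Let $\kappa(x)\in\{0,1\}$ be the parity of the total number of acceptances. A round has at most $n-1$ polls, so
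$$\text{every ask in round $c$ lies in }\big(2n(c-1),\,2nc\big]. \tag{2}$$
In particular, everyone polled in round $c_0$ accepts, and the auction terminates.

Neither $w$ nor $\kappa$ depends on $c_0$. Starting at $c_0-2$ adds two rounds in which every poll is accepted. They contribute $2(|S|-1)$ acceptances, and they end in the initial state prescribed for round $c_0$. So we may use a common $c_0$ when comparing two runs with the same $S$.

**Lemma 5.** *Raising the winner's level does not change the run. Moreover, $x_j<x_{w(x)}+4n$ for every $j$.*

*Proof.* Let $c$ be the last round with an acceptance, and write $w=w(x)$. The winner accepted in round $c$, so $x_w>2n(c-1)$. By (2), she accepted all her earlier polls too. She is not polled in round $c+1$. Thus she never declines, which gives the first claim. Every other $j\in S$ declines in round $c+1$, so $x_j<2n(c+1)<x_w+4n$. ∎

Let $x+e_j$ denote $x$ with the level of $j$ raised by one. Call $j\in S$ a *challenger* at $x$ if $j\ne w(x)$ and $j=w(x+e_j)$. The next lemma is the heart of the proof.

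**Lemma 6.** *There is at most one challenger at $x$. If $j$ is a challenger, then $\kappa(x+e_j)\ne\kappa(x)$.*

*Proof.* Let $j$ be a challenger.

1. The runs on $x$ and $x+e_j$ first differ at a poll of $j$ with ask $x_j+1$. Call this her *critical poll*. Say it occurs in round $c$, after $d$ acceptances in that round.
2. In the run on $x+e_j$ she accepts here, and by (2) she can accept no later ask. Since she wins, this is the last acceptance of that run. Therefore the bidders polled later in round $c$ decline the ask $x_j$. In round $c+1$, every member of $S\setminus\{j\}$ declines the ask $2n(c+1)-d-1$.
3. Now consider the run on $x$. The bidders polled later in round $c$ face the ask $x_j+1$. If round $c+1$ takes place, its ask is $2n(c+1)-d$. Each of these asks is one higher than in step 2. So every bidder other than $j$ who is polled after the critical poll falls short by at least two. Bidder $j$ also declines in round $c+1$, by (2).

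Hence the run on $x$ has exactly one acceptance fewer than the run on $x+e_j$, and the parities differ.

At a critical poll the bidder falls short by exactly one. So by step 3, no other challenger has her critical poll after that of $j$ in the run on $x$. This holds for every challenger, so there is at most one. ∎

**Lemma 7.** *Fix $q>1$. For a single item with bids $v_1,\dots,v_n$ and $\mu=\max_iv_i$, each bidder $i$ can be given a price $\pi_i\ge0$ and a color $\kappa_i\in\{0,1\}$, both depending only on the other bids, such that:*

1. *bidders with $v_i>\pi_i$ have distinct colors;*
2. *$\pi_i\le q^{4n-1}\mu$ for every $i$;*
3. *if $\mu>0$, some bidder $w$ has $v_w\ge q^{-4n}\mu$ and $\pi_w\le v_w/q$.*

*Proof.* Let $x_j=\lfloor\log_qv_j\rfloor$, with $x_j=-\infty$ if $v_j=0$. If all rivals of $i$ bid zero, put $\pi_i=\kappa_i=0$.

Otherwise let $y=\max_{j\ne i}x_j$. By Lemma 5, the set of integers $z$ with $w(z,x_{-i})=i$ is closed upward, is bounded below, and contains $y+4n$. Let $\theta_i$ be its least element, and put
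$$\pi_i=q^{\theta_i-1},\qquad \kappa_i=\kappa(\theta_i,x_{-i}).$$
Part 2 follows from $\theta_i\le y+4n$ and $q^y\le\mu$.

Parts 1 and 3 are immediate if at most one bid is positive, so assume that at least two are. If $v_i>\pi_i$, then $x_i\ge\theta_i-1$. When $x_i\ge\theta_i$, bidder $i$ is the winner, and $\kappa_i=\kappa(x)$ by Lemma 5. When $x_i=\theta_i-1$, she is a challenger, and $\kappa_i=\kappa(x+e_i)$. Lemma 6 now gives part 1.

For part 3, take $w=w(x)$. Then $v_w\ge q^{x_w}\ge q^{\theta_w}=q\pi_w$. By Lemma 5, every positive bid satisfies $v_j<q^{x_j+1}\le q^{x_w+4n}\le q^{4n}v_w$. ∎

*Proof of the Main Theorem.* Put $q=1+\frac1{8nm}$. Apply Lemma 7 to each item $t$ separately, obtaining prices $\pi_{it}$ and colors $\kappa_{it}$. For $k\in\{0,1\}$ define
$$p^k_{it}=\begin{cases}\max_{s\le t}\pi_{is}&\text{if }\kappa_{it}=k,\\ \infty&\text{otherwise.}\end{cases}$$
These prices are rising. They are exclusive by Lemma 7(1), because $p^k_{it}\ge\pi_{it}$. The coin chooses between the two price mechanisms.

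Fix $v$ and $T$ with $V_T>0$, and let $\mu_t=\max_iv_{it}$. Choose $t\le T$ to maximize $\mu_tq^{-8nt}$. Then
$$\mu_t\ge q^{-8n(m-1)}V_T,\qquad\text{and}\qquad\mu_s\le q^{-8n}\mu_t\ \text{ for all }s<t.$$
Let $w$ be the bidder given by Lemma 7(3) for item $t$. For $s<t$, Lemma 7(2) gives
$$\pi_{ws}\le q^{4n-1}\mu_s\le q^{-4n-1}\mu_t\le v_{wt}/q.$$
Also $\pi_{wt}\le v_{wt}/q$. So in system $\kappa_{wt}$ her margin on item $t$ is at least
$$\Big(1-\frac1q\Big)v_{wt}\ \ge\ \frac{q^{-8nm}\,V_T}{8nm+1}\ \ge\ \frac{V_T}{e\,(8nm+1)}\ \ge\ \frac{V_T}{25nm}.$$
This system is chosen with probability $1/2$. Lemma 4 and (1) give the factor $50\,nm\nu$.

Finally, [7, Theorem 1] states that no deterministic DSIC+IR mechanism has a finite factor for $n=m=2$. This extends to all $n,m\ge2$ by letting the other bidders bid zero and the other items never arrive. ∎

### 3.3 Five Coins

Let $L=\lfloor2\log_2n\rfloor+1$ and $\rho=2^{1/L}$. We first sell one item when the scale of the bids is known.

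We use the symmetric chain decomposition of de Bruijn, van Ebbenhorst Tengbergen and Kruyswijk [5]. The subsets of a finite set $X$ can be partitioned into chains, each of which grows by one element at a time from some size $k$ to size $|X|-k$. Fix such a partition for every set $X$ of bidders. Every subset of size greater than $|X|/2$ then has a predecessor in its chain.

**Lemma 8.** *Fix a set $A$ of bidders and $\beta>0$. There is a rule that gives each $i\in A$, as a function of the other bids in $A$, either no offer or an offer with a price in $[\beta,2\beta)$ and one of six colors, such that:*

1. *bidders who bid above their offered prices have distinct colors;*
2. *if some bid in $A$ is at least $2\beta$, then some bidder has an offer and bids at least $\rho$ times its price.*

*Proof.* For integers $\ell\ge0$, let $S_\ell=\{j\in A:v_j\ge\beta\rho^\ell\}$. Put $h(N)=\lfloor2\log_2N\rfloor$, so that $h(2N)=h(N)+2$. Define
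$$F_i(\ell)=\ell+h(|S_\ell\cup\{i\}|),\qquad F(\ell)=\ell+h(|S_\ell|)\ \text{ when }S_\ell\ne\emptyset .$$
Let $\ell_i$ be the smallest minimizer of $F_i$. Then $\ell_i\le F_i(\ell_i)\le F_i(0)\le L-1$.

Bidder $i$ gets an offer if $S_{\ell_i+1}\setminus\{i\}$ and $S_{\ell_i+1}\cup\{i\}$ are consecutive in a chain of the partition for $S_{\ell_i}\cup\{i\}$. Its price is $\beta\rho^{\ell_i}$, and its color is
$$\big(F_i(\ell_i)\bmod3,\ \ |S_{\ell_i+1}\cup\{i\}|\bmod2\big).$$
None of this depends on $v_i$.

*Part 1.* Let $i\ne j$ bid above their offered prices. Then $i\in S_{\ell_i}$, so $F_i=F$ on $[0,\ell_i]$. The same holds for $j$.

Suppose $\ell_i<\ell_j$. Since $\ell_j$ is the smallest minimizer of $F_j$, and $|S_{\ell_j}\cup\{i\}|\le2|S_{\ell_j}|$, we have
$$F(\ell_j)<F(\ell_i)=F_i(\ell_i)\le F_i(\ell_j)\le F(\ell_j)+2.$$
So the first coordinates of the two colors differ.

Suppose instead that $\ell_i=\ell_j=\ell$. Both bidders use the partition for $S_\ell$. For each of them, either removing her from $S_{\ell+1}$ gives its predecessor, or adding her gives its successor. Each alternative fits at most one bidder. So exactly one of $i,j$ is in $S_{\ell+1}$, and the second coordinates differ.

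*Part 2.* Here $F$ is defined on $[0,L]$. Let $\ell$ be its smallest minimizer there. Then $\ell\le F(\ell)\le F(0)\le L-1$. We must have $|S_{\ell+1}|>|S_\ell|/2$, since otherwise $F(\ell+1)\le F(\ell)-1$. So $S_{\ell+1}$ has a predecessor $S_{\ell+1}\setminus\{i\}$ in the partition for $S_\ell$, where $i\in S_{\ell+1}$.

For this $i$ we have $F_i=F$ on $[0,\ell+1]$ and $F_i\ge F$ on $[0,L]$. Beyond $L$ we have $F_i>L>F(\ell)$. Hence $\ell_i=\ell$. She is offered the price $\beta\rho^\ell$ and bids at least $\beta\rho^{\ell+1}$. ∎

We now define 26 price systems. Let
$$y_{it}=\max_{j\ne i}v_{jt},\qquad Y_{it}=\max_{s\le t}y_{is},\qquad Y_{i0}=0.$$

**Two systems for uncontested items.** The *high* system has $p_{it}=Y_{it}$, as in Example 2. The *low* system has $p_{it}=Y_{it}/2$ if $y_{it}\le Y_{it}/2$, and $p_{it}=\infty$ otherwise. Both are rising. Both are exclusive because $p_{it}\ge y_{it}$.

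**Twenty-four systems for contested items.** These are indexed by an order $\prec$ on the bidders (increasing or decreasing index), a parity $\sigma$, and one of the six colors $\gamma$.

Suppose $y_{it}>0$, and let $G$ be the largest integer power of $8$ that is at most $y_{it}$. The *anchor* of $i$ is the first bidder $a\ne i$ in the order $\prec$ with $v_{at}\ge G$. The price $p_{it}$ is finite exactly when all of the following hold.

1. $G>Y_{i,t-1}$ and $\log_8G\equiv\sigma\pmod 2$.
2. $a\prec i$.
3. Lemma 8, applied to item $t$ with $A=\{j:a\prec j\}$ and $\beta=G/8$, gives $i$ an offer of color $\gamma$.

In that case $p_{it}$ is the price of this offer. If $y_{it}=0$, the price is infinite. The definition uses only the rivals' bids on items $1,\dots,t$.

**Lemma 9.** *Each of these 24 systems is rising and exclusive.*

*Proof.* By condition 1, $G$ grows by a factor of at least $8$ from one finite price of $i$ to her next. A finite price lies in $[G/8,G/4)$, so the prices are rising.

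Suppose $i\ne j$ both bid above their prices on item $t$, with scales $G_i$ and $G_j$. Then $y_{jt}\ge v_{it}>G_i/8$, so $G_j\ge G_i/8$. Symmetrically, $G_i\ge G_j/8$. The parity condition forces $G_i=G_j=G$.

The anchor of $i$ precedes $i$, so it is the first of *all* bidders who bid at least $G$ on item $t$. The same holds for the anchor of $j$. Both offers therefore come from Lemma 8 with the same $A$ and $\beta$, and both have color $\gamma$. This contradicts Lemma 8(1). ∎

*Proof of Theorem 2.* Assign 26 of the 32 outcomes to the price mechanisms above, and allocate nothing on the other six.

Fix $v$ and $T$ with $V_T>0$. Let $G$ be the power of $8$ with $G\le V_T<8G$. Let $t$ be the first item on which some bidder $b$ bids at least $G$. There are two cases.

1. *Some $j\ne b$ has $v_{jt}\ge G/4$.* Choose the order with $b\prec j$, and let $a$ be its first bidder with $v_{at}\ge G$. Every $i$ in $A=\{i:a\prec i\}$ has $Y_{i,t-1}<G\le y_{it}<8G$ and has anchor $a$. So every offer of Lemma 8 for $A$ and $\beta=G/8$ appears in one of the 24 systems. Since $j\in A$ bids at least $2\beta$, some bidder has margin at least
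$$(\rho-1)\frac G8\ \ge\ \frac{\ln2}{L}\cdot\frac{V_T}{64}\ \ge\ \frac{V_T}{100L}.$$
2. *Otherwise $y_{bt}<G/4$, and so $Y_{bt}<G$.* If $Y_{bt}\le G/2$, then $b$ has price at most $G/2$ in the high system. If $Y_{bt}>G/2$, then $y_{bt}<Y_{bt}/2$, and her price in the low system is $Y_{bt}/2<G/2$. Either way she has margin at least $G/2\ge V_T/16$.

By Lemma 4, the bidders' expected total utility, and hence the expected welfare, is at least $V_T/(3200L)$. By (1), the approximation factor is at most $3200\,\nu L$. ∎

### 3.4 The Limits of Two Price Mechanisms

*Proof of Theorem 3.* Call the two systems $0$ and $1$. On every input, one of them has welfare at least $V_T/H$.

On every item, each bidder has a finite price in at least one system. Otherwise she could raise her bid on that item without bound and still not receive it, and the approximation would fail.

Only bidders $1,\dots,5$ will make positive bids. We choose the bids one item at a time, which is legitimate because prices do not depend on later items. Let $r_i^k$ be the largest finite price that $i$ has had so far in system $k$, or $0$ if there is none. Let $r_i=\max\{r_i^0,r_i^1\}$. Call the pair $(i,k)$ *sated* if $i$ already has utility at least $1$ in system $k$.

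The items are grouped into stages $s=1,2,\dots$. We maintain that all bids before stage $s$ are at most $(7H)^{s-1}$. In stage $s$, put $\Lambda=6H(7H)^{s-1}$ and choose the bids on the next item as follows.

1. Among the five bidders, find three with $r_i=r_i^k$ for the same $k$. They tentatively bid $\min\{r_i+1,\Lambda\}$, and the others bid $0$.
2. At most one bidder has a positive margin in system $1-k$. If this margin exceeds $1$, lower her bid until it equals $1$. Her own price does not change, so by exclusivity she is still the only bidder with a positive margin there. In system $k$ the three bidders have prices at least $r_i$, because prices rise. So all margins in both systems are now at most $1$.
3. If some unsated pair $(i,k')$ with $i\le5$ now has price at most $\Lambda$, pick one such pair. Change the bid of $i$ to that price plus $1$, and end the stage. Otherwise keep the bids, and call the item *idle*.

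An item that ends a stage sates a new pair, and its bids are at most $\Lambda+1\le(7H)^s$. So there are at most 10 such items and at most 11 stages.

Neither mechanism allocates an idle item. Sated pairs have margin at most $1$ on it, and unsated pairs have negative margin. So if the supply stops at an idle item of stage $s$, all allocated items come from earlier stages. Both mechanisms then have welfare at most $5(7H)^{s-1}<\Lambda/H$. It follows that every bid on an idle item is less than $\Lambda$.

By exclusivity, one of the three bidders, say $j$, has a positive margin in neither system. Her bid was not lowered, so it equals $r_j+1<\Lambda\le(7H)^{11}$. Both her prices are at least this bid, and one of them is finite. Thus $r_j$ grows by at least $1$.

Each of the five bidders can play this role at most $(7H)^{11}$ times. Hence there are at most $5(7H)^{11}$ idle items, and $m\le5(7H)^{11}+10$. ∎

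## 4 Conclusion and Open Questions

The impossibility for unit-demand bidders with online supply does not compound as the market grows. Two deterministic mechanisms always suffice for a finite factor, and five coins come within a logarithm of the $\nu$-way lotteries.

**The best use of one coin.** Can a one-coin mechanism have a factor that depends on $n$ alone? By Theorem 3, for $n\ge5$ it would have to leave the class of price mechanisms, for example by using bids on items that have not arrived. Within the class, for fixed $n\ge5$, we have placed the exponent of $m$ between $1/11$ and $1$.

**Serving many bidders.** Our analysis counts the utility of a single bidder, and this costs the factor $\nu$ in (1). Can a constant number of coins give a factor $O(\nu)$, or even $o(\nu)$?

## A Proof of the Deferred Lemma

*Proof of Lemma 4.* A bidder receives an item only if her margin on it is positive, so exclusivity gives feasibility. The allocation of item $t$ does not depend on whether later items arrive.

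Fix $T$ and the rivals' bids, and hence all prices of bidder $i$. Suppose some report gives her a nonempty set of items. Let $t$ be the last of them, and let $s\le t$ be the one she truly values most. Both prices are finite, so $p_{is}\le p_{it}$. Her utility is therefore
$$v_{is}-p_{it}\le v_{is}-p_{is}\le u_{iT},$$
where $u_{iT}$ is computed from her true values. A report that gives her nothing has utility $0\le u_{iT}$.

If she reports truthfully, she receives item $t$ exactly when $u_{it}>u_{i,t-1}$. So either she receives nothing and $u_{iT}=0$, or her last item has margin $u_{iT}$. In both cases her utility is at least $u_{iT}\ge0$. This proves DSIC and IR, and shows that her utility equals $u_{iT}$. Payments are nonnegative, so the welfare is at least $u_{iT}$. ∎
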